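\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=2.3cm,right=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Parameter Sharing in Augmented PINNs: How many shared features affine experts need in rough elliptic media}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many features the experts of an augmented physics-informed neural network (APINN) must share. We consider linear diffusion and linear elasticity on a bounded Lipschitz domain in $\R^d$, with an arbitrary measurable symmetric coefficient of contrast $\kappa$. The experts are affine, the gate is a normalized radial basis network, and the features may depend on the coefficient but not on the source. At every contrast $\kappa>1$, the answer is the number $N$ of cell problems in periodic homogenization: $d$ for diffusion and $d(d+1)/2$ for elasticity.
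Specifically, with high probability the solutions for $N$ Gaussian sources give the energy error $O(r^{c/\sqrt\kappa})$ for all $L^2$ sources and all regular gates with subdomains of radius at most $r$. No periodicity, smoothness or Cordes-type condition is needed. With $N-1$ features, there is no convergence that is uniform over the coefficients.
For diffusion, we also quantify the value of a trainable gate. In the plane, two harmonic coordinates and a suitably placed gate with $m$ experts give the error $O(m^{-1/2}\log^3m)$ at every contrast, which matches the Kolmogorov width up to the logarithm. If the gate is fixed before the coefficient, or if $d\ge3$, the worst-case exponent is $O(\kappa^{-1/2})$ for any fixed number of features. These are approximation results, and we do not analyze gradient descent on the gate.
\end{abstract}

\section{Introduction}
Physics-informed neural networks (PINNs) \cite{raissi} are often combined with domain decomposition, as in the extended PINN (XPINN) \cite{xpinn}. The APINN of Hu, Jagtap, Karniadakis and Kawaguchi \cite{apinn} changes XPINN in two ways. A trainable partition of unity, the gate, replaces the hard interfaces, and all subdomain experts read the output of one shared network $h$. The authors motivate the shared network by the expectation that the pieces of a solution resemble each other. Their generalization bounds show that the architecture helps if the experts turn out to be simple. They leave open whether a short list of features can make all experts simple at once, and what is gained by moving the subdomains. Rough media are a natural test. There, polynomial experts can converge arbitrarily slowly \cite{bo2000}, and the microstructures in different subdomains may be unrelated.

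In this paper, we answer both questions for affine experts and radial basis gates, applied to linear elliptic equations with symmetric measurable coefficients on Lipschitz domains. We first show that exactly $d$ shared features are needed for diffusion, and exactly $d(d+1)/2$ for elasticity. The features are simply solutions for random sources, and one draw serves all sources, all resolutions and all regular gates. Thus an arbitrary medium can be approximated at an algebraic rate from as many global solves as a periodic medium has cell problems. This is the conclusion sought in metric-based upscaling \cite{oz,berlyand}, where it was obtained under additional conditions on the medium. We then turn to the gate, for diffusion. For a gate fixed in advance, the best worst-case convergence exponent is of order $\kappa^{-1/2}$ at large contrast. In the plane, adapting the gate raises the exponent to $1/2$, up to a logarithm, with only two features. In higher dimensions, no placement of the round subdomains of these gates gives an exponent independent of the contrast.

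\section{Related Work}
Generalization bounds for XPINN and APINN are proved in \cite{hu2022,apinn}. Wang and Perdikaris \cite{latent} study experts inside a shared backbone through the neural tangent kernel. These works do not determine how many features have to be shared. With affine experts, APINN is a partition of unity method \cite{pum} whose enrichment functions are global. Such spaces are used in multiscale methods with limited global information \cite{eh}, whose analysis assumes that the solution is close to a smooth function of the global fields.

The closest work is that of Owhadi and Zhang \cite{oz}, which extends the treatment of laminates in \cite{bco}. They use $d$ harmonic coordinates $F$ and obtain first-order convergence if the matrix $\nabla F^{\top}A\nabla F$ is stable. In the plane, stability requires bounded anisotropy and integrability of the inverse trace. The latter already fails on the disc for the coefficient with radial eigenvalue $1$ and tangential eigenvalue $4$, where $F=|x|x$. For $d\ge3$, stability includes a Cordes condition and can fail for smooth coefficients, since $\det\nabla F$ can change sign \cite{bmn}. Berlyand and Owhadi \cite{berlyand} use harmonic displacements for elasticity, relying on inequalities that they establish under Cordes-type conditions. Our theorems need no such condition. The price is a smaller exponent, which we show to be unavoidable for diffusion in our model, except for adapted gates in the plane.

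Arbitrary coefficients can also be treated by solving oversampled local problems \cite{bl,lod}, possibly with random data \cite{buhr}. Hauck, Ma and Peterseim \cite{hmp} give recent bounds on the widths of the local solution spaces. In these methods the oversampling or the local dimension grows with the accuracy, and the basis is recomputed when the mesh changes. Ye \cite{ye} proves an order-one lower bound for constructions that keep the support, the dimension and the coefficient information local. Our features use global information, so that bound does not apply.

Our proofs borrow several ideas. Gram determinants of harmonic functions are used in \cite{cm,lw,hmp}, and the degeneration of matrix-valued energy measures goes back to Kusuoka \cite{kusuoka}. The dimension bounds in \cite{lw} grow with the contrast, as they must at a single point. We sum over all locations instead, which removes this dependence. To do so we combine Dorronsoro's square function \cite{dor} with the div--curl structure \cite{murat} and a pigeonhole argument over scales, a device familiar from quantitative homogenization \cite{ak}. In the plane, we use the univalence of harmonic coordinates \cite{an,aim} and refinement by thresholding \cite{bs}. The singular coefficient in our last theorem is Meyers' example \cite{meyers}.

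\section{Problem Definition and Background}
\subsection{Problem Definition}
Let $d\ge2$ and let $\Omega\subset(-1,1)^d$ be a Lipschitz domain. We consider
\begin{equation}\label{eq:pde}
-\dv(A\,\D u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\end{equation}
in the following two settings.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Setting & Values of $u$ & $\D u$ & Range $\Xi$ of $\D$ & Kernel $\mathcal R$ of $\D$ & $N=\dim\Xi$\\ \hline
Diffusion & $\R$ & $\nabla u$ & $\R^d$ & constants & $d$\\ \hline
Elasticity & $\R^d$ & $(\nabla u+\nabla u^\top)/2$ & symmetric matrices & linearized rigid motions & $d(d+1)/2$\\ \hline
\end{tabular}
\end{center}
In both, $\D u=\Pi\nabla u$, where $\Pi$ is the orthogonal projection onto $\Xi$.
\begin{assumption}\label{as}
The coefficient $A$ is measurable, and $A(x)$ is a self-adjoint map on $\Xi$ with $I\le A(x)\le\kappa I$. We denote the class of such coefficients by $\mathcal A_\kappa$.
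\end{assumption}
We write $Sf\in H^1_0(\Omega)$ for the weak solution of \eqref{eq:pde}. Outside $\Omega$, we extend $Sf$ and $f$ by zero and $A$ by $I$. A function is $A$-harmonic where $\dv(A\D w)=0$ weakly. The $L^2(E)$ norm is denoted by $\|\cdot\|_E$, and the subscript is omitted for the whole domain. For a ball $B$, $\lambda B$ is its concentric dilate.

\subsection{Periodic Homogenization and Widths}\label{sec:hom}
Let $A(x)=A_0(x/\varepsilon)$ with $A_0$ smooth and $\mathbb Z^d$-periodic. Let $\ell_1,\dots,\ell_N$ be linear functions such that the $\D\ell_k$ form a basis of $\Xi$. The $N$ cell problems $\dv(A_0\D(\ell_k+\chi_k))=0$ define smooth periodic correctors $\chi_k$ and a constant homogenized tensor $\bar A$. We use the following case of the corrector theorem \cite{jko,osy}. If $\varphi_k\in C_c^\infty(\Omega)$ equals $\ell_k$ on a cube $Q_0$ and $f_k=-\dv(\bar A\D\varphi_k)$, then
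\begin{equation}\label{eq:corr}
\big\|\nabla\big(Sf_k-\ell_k-\varepsilon\chi_k(\cdot/\varepsilon)\big)\big\|_{Q_0}\to0\qquad\text{as }\varepsilon\to0 .
\end{equation}
As a benchmark, the Kolmogorov $n$-width of $\{Sf:\|f\|\le1\}$ in $H^1_0$ is of order $n^{-1/d}$; see \cite{berlyand}.

\section{APINN with Affine Experts}
\subsection{Parameterization}
A gate with $m$ experts is specified by $m$ open balls $B_j=B(x_j,r_j)$ that cover $\Omega$, with $r_j\le2d$. Its parameters are the centers and the radii, and its outputs are the Shepard weights \cite{shepard}
\begin{equation}
G_j=\frac{\psi_j}{\psi_1+\dots+\psi_m},\qquad \psi_j(x)=\max\Big(0,\,1-\frac{|x-x_j|^2}{r_j^2}\Big).
\end{equation}
The shared features are $H$ functions $h=(h_1,\dots,h_H)$ in $H^1(\Omega)$, each with as many components as $u$. The model is
\begin{equation}\label{eq:model}
u_\theta=\sum_{j=1}^mG_jE_j,\qquad E_j=b_j+a_j\cdot h,\qquad b_j\in\mathcal R,\quad a_j\in\R^H .
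\end{equation}
To impose the boundary condition, we set $E_j=0$ whenever $B_j\not\subset\Omega$. Let $V(G,h)$ be the linear space of all these outputs, and put
\begin{equation}
\err(f;G,h)=\inf_{v\in V(G,h)}\|\nabla(Sf-v)\| .
\end{equation}
\begin{definition}
A gate is $\Lambda$-regular if the closures of the balls $\frac12B_j$ cover $\Omega$, no point lies in more than $\Lambda$ of the $B_j$, and the radii of intersecting balls differ by a factor of at most $\Lambda$.
\end{definition}
For a regular gate, $V(G,h)\subset H^1_0(\Omega)$. The pointwise residual of $u_\theta$ need not exist when $A$ is only measurable, so the experts are trained on the energy loss $\int(\frac12A\D u_\theta\cdot\D u_\theta-f\cdot u_\theta)$, as in \cite{ritz}. This is a convex quadratic problem. By C\'ea's lemma and Korn's inequality, its minimizer has error at most $\sqrt{2\kappa}\,\err(f;G,h)$. Our upper bounds therefore hold for the trained experts.

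\subsection{Choice of the Shared Features}
Let $(e_n)$ be the real trigonometric orthonormal basis of $L^2$ on the torus $\mathbb T=[-\pi,\pi)^d$, scalar or vector valued as appropriate, with frequencies $\xi_n$. The \emph{random features} are $h_i=Sg_i$, where the $g_i$ are independent copies of
\begin{equation}\label{eq:g}
g=\sum_n\gamma_n(1+|\xi_n|^2)^{-d/2}e_n,\qquad\gamma_n\text{ independent standard Gaussians},
\end{equation}
restricted to $\Omega$. This distribution does not depend on $A$, and $\mathbb E\|g\|^2<\infty$.

For diffusion in the plane we also use the \emph{harmonic coordinates}. These are the $A$-harmonic functions $h_1,h_2$ on $\R^2$ with $\nabla(h_i-x_i)\in L^2(\R^2)$. They exist by the Lax--Milgram theorem and are unique up to constants.

For a given regular gate and given experts, \eqref{eq:model} depends continuously on $h\in H^1$, so $h$ can be replaced by a sufficiently accurate network. That network has to resolve the medium. We count its outputs and make no claim about its size.

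\section{Theoretical Analysis}
\subsection{Shared Features with a Non-Trainable Gate}
The first theorem holds for all regular gates simultaneously.
\begin{theorem}\label{thm:1}
Consider diffusion or elasticity under Assumption \ref{as}, and let $h$ consist of $N$ random features. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\err(f;G,h)\le C\,r^{c/\sqrt\kappa}\,\|f\|
\end{equation}
for all $f\in L^2(\Omega)$, all $r\in(0,1]$ and all $\Lambda$-regular gates with radii at most $r$. Here $c>0$ depends only on $\Omega$, and $C$ depends only on $\Omega,\kappa,\Lambda,\delta$.
\end{theorem}
Intuition: On a small ball, the averaged gradients of $N+1$ solutions are linearly dependent. A combination with zero averaged gradient can carry energy only if gradients and fluxes both fluctuate at the scale of the ball. These fluctuations are square summable over scales, so they are small at one out of any $O(\sqrt\kappa)$ dyadic scales. Measuring the dependence by a determinant allows us to renormalize and repeat the gain. Finally, if the $N+1$ solutions are independent Gaussians, the relation among them points in a uniformly random direction. It can then be solved for one solution in terms of the other $N$.

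With one feature fewer, even a gate trained separately for each source does not help.
\begin{theorem}\label{thm:2}
Consider diffusion or elasticity, and let $\kappa>1$. There are $c>0$ and smooth sources $f_1,\dots,f_N$ with the following property. For every $m$ there is a smooth $A\in\mathcal A_\kappa$ such that
\begin{equation}
\max_{k\le N}\err(f_k;G^k,h)\ge c
\end{equation}
for every $h$ with $H<N$ features and all gates $G^1,\dots,G^N$ with at most $m$ experts each.
\end{theorem}

\subsection{The Effect of Parameter Sharing via Theorems \ref{thm:1} and \ref{thm:2}}
A uniform grid of balls is a regular gate with $m=O(r^{-d})$ experts. Hence convergence that is uniform over $\mathcal A_\kappa$ is possible if and only if $H\ge N$. The gate is needed as well, since a single expert spans a space of bounded dimension. The two parts of the model have separate tasks. The shared features describe the medium, once for all sources and resolutions. The experts describe the source, with $N+\dim\mathcal R$ numbers per subdomain.

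Since $f$ is arbitrary, Theorem \ref{thm:1} approximates every $u\in H^1_0$ with $\dv(A\D u)\in L^2$. The same features thus also approximate the solutions of Helmholtz equations with the same principal part.

\subsection{Shared Features with a Trainable Gate}
We now allow the centers and radii to depend on the problem.
\begin{theorem}\label{thm:3}
Consider diffusion with $d=2$ under Assumption \ref{as}, and let $h$ be the two harmonic coordinates. Let $f_1,f_2,\dots$ be sources with $\sum_i\|f_i\|\le1$. For every $m\ge2$ there is a $\Lambda_0$-regular gate $G$ with at most $m$ experts such that
\begin{equation}
\err(f;G,h)\le C\,m^{-1/2}\log^3m
\end{equation}
for all $f=\sum_it_if_i$ with $|t_i|\le1$. Here $\Lambda_0$ is an absolute constant, and $C$ depends only on $\Omega$ and $\kappa$.
\end{theorem}
This covers any single source in $L^2$. Taking $f_n$ proportional to $(1+|\xi_n|^2)^{-3/2}e_n$, it also gives one gate for the whole unit ball of $H^3(\mathbb T)$.

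Intuition: An $A$-harmonic function and its stream function form a quasiregular map of the plane. If the best affine expert for $w$ has a large error on a ball, then the map belonging to $w-a\cdot h$ fails to be injective there for a large set of slopes $a$. For a given slope, however, this can happen on only a few balls of each size. Integrating over $a$ shows that the local errors at each scale are summable, rather than merely square summable. The difficult balls are therefore few, and the gate can refine them.

Both the adaptation and the restriction to the plane are essential.
\begin{theorem}\label{thm:4}
Consider diffusion, and let $H\ge0$, $n=H+1$ and $\kappa>n^2$. There is $c>0$, depending only on $\Omega,\kappa,H$, such that the following hold.
\begin{enumerate}
\item[(a)] If $d=2$, then for every gate $G$ with $m$ experts there are $A\in\mathcal A_\kappa$ and sources $f_1,\dots,f_n$ with $\|f_k\|\le1$ such that, for every $h$ with $H$ features,
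\[\max_k\err(f_k;G,h)\ge c\,m^{-n/\sqrt\kappa}.\]
\item[(b)] If $d\ge3$, then there are $A\in\mathcal A_\kappa$ and sources $f_1,\dots,f_n$ with $\|f_k\|\le1$ such that, for every $m$, every $h$ with $H$ features and all gates $G^1,\dots,G^n$ with at most $m$ experts each,
\[\max_k\err(f_k;G^k,h)\ge c\,m^{-2n/\sqrt\kappa}.\]
\end{enumerate}
\end{theorem}

\subsection{The Effect of Training the Gate via Theorems \ref{thm:3} and \ref{thm:4}}
Taking $H=d$ in Theorem \ref{thm:4} shows that the order $\kappa^{-1/2}$ of the exponent in Theorem \ref{thm:1} is sharp for diffusion. In the plane, the two theorems also separate the trainable gate from the fixed gate, which is called APINN-F in \cite{apinn}. To reach an exponent independent of the contrast, a gate fixed before the medium needs at least of order $\sqrt\kappa$ features. An adapted gate needs two, and it then attains the rate of the Kolmogorov width up to a logarithm.

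\section{Summary}
In this paper, we studied APINNs with affine experts and radial basis gates for linear elliptic equations with symmetric measurable coefficients on Lipschitz domains. The conclusions are as follows.
\begin{itemize}
\item The minimal number of shared features is $d$ for diffusion and $d(d+1)/2$ for elasticity. Random solutions attain it, with no structural condition on the medium.
\item For diffusion with these features and a gate fixed in advance, the best worst-case exponent is of order $\kappa^{-1/2}$ at large contrast.
\item For diffusion in the plane, two harmonic coordinates and an adapted gate give the error $O(m^{-1/2}\log^3m)$ at every contrast. For $d\ge3$, no gate of this form gives an exponent independent of the contrast.
\end{itemize}
The gate in Theorem \ref{thm:3} is constructed from the local errors of the exact solutions. We do not show that gradient descent finds it. Whether elongated subdomains can help in higher dimensions also remains open.

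\appendix
\section{Proof}
\subsection{Preliminary}
Unless stated otherwise, $C$ and $c$ depend only on $\Omega,\kappa,\Lambda$. Let $d_\Omega$ be the distance to $\partial\Omega$. The inequalities of Poincar\'e, Korn and Hardy give, for a ball $B$ of radius $\rho$ and for $v\in H^1_0(\Omega)$,
\begin{equation}\label{eq:korn}
\inf_{b\in\mathcal R}\big(\rho^{-1}\|w-b\|_B+\|\nabla(w-b)\|_B\big)\le C_d\|\D w\|_B,\qquad \|\nabla v\|^2+\|v/d_\Omega\|^2\le C_\Omega\|\D v\|^2 .
\end{equation}
If $u=Sf$ and $B\subset\Omega$, the \emph{harmonic replacement} of $u$ in $B$ is the $A$-harmonic $w$ with $u-w\in H^1_0(B)$. Its energy $\int_BA\D w\cdot\D w$ is at most that of $u$, and
\begin{equation}\label{eq:repl}
\|\nabla(u-w)\|_B\le C\rho\|f\|_B .
\end{equation}
For dyadic $s\le1$, let $\B_s$ be the family of balls of radius $s$ that are centered on $(s/\sqrt d)\mathbb Z^d$ and meet $\Omega$. It has $O(s^{-d})$ members, and any fixed dilates of them have bounded overlap. Every ball of radius at most $s/2$ that meets $\Omega$ lies in a member of $\B_s$.

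For a ball $B$ of radius $\rho$, define the local error
\[
e(B;u)=\begin{cases}\inf_{a\in\R^H}\|\D(u-a\cdot h)\|_B,&B\subset\Omega,\\ \|\nabla u\|_B+\rho^{-1}\|u\|_B,&\text{otherwise.}\end{cases}
\]
It is a seminorm in $u$. The next lemma is the usual partition of unity estimate \cite{pum}.
\begin{lemma}\label{lem:glue}
For a $\Lambda$-regular gate, $\err(f;G,h)^2\le C\sum_je(B_j;Sf)^2$.
\end{lemma}
\begin{proof}
Let $u=Sf$. By \eqref{eq:korn} there are admissible experts with $r_j^{-1}\|u-E_j\|_{B_j}+\|\nabla(u-E_j)\|_{B_j}\le Ce(B_j;u)$. Since $\sum_l\psi_l\ge3/4$ on $\Omega$, regularity gives $|\nabla G_j|\le C/r_j$. Differentiate $u-u_\theta=\sum_jG_j(u-E_j)$ and use the bounded overlap.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}
For a tuple $W=(w_0,\dots,w_N)$ and a set $E$, let $\Gamma(E)$ be the Gram matrix with entries $\int_EA\D w_i\cdot\D w_k$. We write $\lambda(E)$ for its smallest eigenvalue, $\tr(E)$ for its trace, and $\vol(E)=(\det\Gamma(E))^{1/(N+1)}$. Then
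\begin{equation}\label{eq:vol}
\lambda\le\vol\le\lambda^{1/(N+1)}\tr^{N/(N+1)}\le\tr .
\end{equation}

\begin{lemma}\label{lem:step}
There is an integer $J$ with $3\le J\le C_d\sqrt\kappa$ and the following property. If $B$ is a ball of radius $\rho$ and $W$ is $A$-harmonic in $4B$, then $B$ has a finite cover by balls $B'$, centered in $B$ and with a common radius in $[2^{-J}\rho,\rho/8]$, such that $\sum_{B'}\vol(4B')\le\frac12\vol(4B)$.
\end{lemma}
\begin{proof}
In this proof $C$ depends only on $d$. By scaling, let $\rho=1$. If $\Gamma(4B)$ is singular, then $\vol$ vanishes on all subsets of $4B$, and any cover will do. Otherwise we replace $W$ by $\Gamma(4B)^{-1/2}W$. This multiplies $\vol$ by a constant and gives $\Gamma(4B)=I$.

Subtracting elements of $\mathcal R$ from the $w_i$ does not change $\Gamma$. After doing so, \eqref{eq:korn} and a cutoff give $\tilde W\in H^1(\R^d)$ with $\tilde W=W$ on $2B$ and $\|\nabla\tilde W\|\le C$. Let $\sigma_i=A\D w_i$ on $4B$ and $\sigma_i=0$ elsewhere. Then $\|\sigma\|\le C\sqrt\kappa$.

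For $s\le1/8$, let $\mathcal C_s$ be the family of balls of radius $s$ centered at a maximal $s$-separated subset of $B$. These cover $B$, and the balls $8B'$ lie in $2B$ with bounded overlap. Using the Fourier transform, put
\[
|v|_s^2=\int\omega_s|\hat v|^2\,d\xi,\qquad\omega_s(\xi)=\min\big(s|\xi|,(s|\xi|)^{-1}\big).
\]
We claim that
\begin{equation}\label{eq:claim}
\sum_{B'\in\mathcal C_s}\lambda(4B')\le C\,|\sigma|_s\,|\nabla\tilde W|_s .
\end{equation}
Assume this for the moment. Since $\sum_i\omega_{2^{-i}}\le4$, the Cauchy--Schwarz inequality gives an $s=2^{-i}$ with $3\le i\le J$ for which the right side is at most $C\sqrt\kappa/(J-2)$. Also $\sum_{B'}\tr(4B')\le C$. By \eqref{eq:vol} and H\"older's inequality,
\[
\sum_{B'\in\mathcal C_s}\vol(4B')\le C\big(\sqrt\kappa/(J-2)\big)^{1/(N+1)},
\]
which is at most $1/2$ when $J$ is a large multiple of $\sqrt\kappa$. It remains to prove \eqref{eq:claim}.

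\emph{Step 1: a combination with zero averaged gradient.}
For $B'\in\mathcal C_s$ with center $x'$, take a cutoff $0\le\zeta\le1$ that equals $1$ on $4B'$ and is supported in $8B'$, with $s|\nabla\zeta|+s^2|\nabla^2\zeta|\le C$. Since $\dim\Xi=N$, there is a unit vector $a\in\R^{N+1}$ such that $w=a\cdot W$ satisfies $\int\zeta\D w=0$.

Split $\tilde W=W_{\rm lo}+W_{\rm hi}$ at the frequency $|\xi|=1/s$, and put $\beta_{B'}=s\|\nabla^2W_{\rm lo}\|_{8B'}+s^{-1}\|W_{\rm hi}\|_{8B'}$. By Plancherel's theorem,
\begin{equation}\label{eq:beta}
\sum_{B'}\beta_{B'}^2\le C|\nabla\tilde W|_s^2 .
\end{equation}
By Poincar\'e's inequality there is a tuple $\ell$ of affine functions with
\[s^{-1}\|W_{\rm lo}-\ell\|_{8B'}+\|\nabla(W_{\rm lo}-\ell)\|_{8B'}\le C\beta_{B'}.\]
The constant $M=\D(a\cdot\ell)$ satisfies $M\int\zeta=\int\zeta\,\D(a\cdot(\ell-W))$. Integrating by parts gives $s^{d/2}|M|\le C\beta_{B'}$. The function $b=a\cdot\ell-M(x-x')$ belongs to $\mathcal R$, and on $8B'$
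\begin{equation}\label{eq:y}
w-b=y+a\cdot W_{\rm hi},\qquad s^{-1}\|y\|_{8B'}+\|\nabla y\|_{8B'}\le C\beta_{B'},
\end{equation}
where $y=a\cdot(W_{\rm lo}-\ell)+M(x-x')$.

\emph{Step 2: use of the equation.}
Put $\phi_{B'}=\Pi((w-b)\otimes\nabla\zeta)=\D(\zeta(w-b))-\zeta\D w$. This field has mean zero, and $\|\phi_{B'}\|\le C\beta_{B'}$. Testing the equation for $w$ with $\zeta(w-b)$ gives
\[
\lambda(4B')\le\int\zeta A\D w\cdot\D w=-\sum_i\int\sigma_i\cdot a_i\phi_{B'} .
\]
Let $\Phi_i=\sum_{B'}a_i\phi_{B'}$, where $a$ depends on $B'$. The left side of \eqref{eq:claim} is then at most $|\sigma|_s(\int\omega_s^{-1}|\hat\Phi|^2)^{1/2}$.

\emph{Step 3: the frequencies of $\Phi$.}
Since the $\phi_{B'}$ have mean zero, Poincar\'e's inequality gives $|\int\Phi\cdot v|\le Cs(\sum\beta_{B'}^2)^{1/2}\|\nabla v\|$ for every $v\in H^1(\R^d)$. By duality,
\[
\int_{s|\xi|\le1}\omega_s^{-1}|\hat\Phi|^2\le\int(s|\xi|)^{-2}|\hat\Phi|^2\le C\sum\beta_{B'}^2 .
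\]
For the remaining frequencies, let $\|v\|_{(t)}^2=\int(1+s^2|\xi|^2)^t|\hat v|^2$. By \eqref{eq:y}, $\Phi=\Phi'+TW_{\rm hi}$, where $\|\Phi'\|_{(1)}^2\le C\sum\beta_{B'}^2$ and $T$ is a matrix-valued function with $s|T|+s^2|\nabla T|\le C$. Multiplication by $sT$ has norm at most $C$ for $t=0$ and $t=1$, hence also for $t=1/2$ by interpolation. Therefore
\[
\int_{s|\xi|>1}\omega_s^{-1}|\hat\Phi|^2\le\|\Phi\|_{(1/2)}^2\le C\sum\beta_{B'}^2+Cs^{-2}\|W_{\rm hi}\|_{(1/2)}^2 .
\]
The last term is at most $C|\nabla\tilde W|_s^2$. Together with \eqref{eq:beta}, this proves \eqref{eq:claim}.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $P$ be a ball of radius $\rho\ge s$, and let $W$ be $A$-harmonic in $4P$. Then the sum of $\lambda(B)$ over the balls $B\in\B_s$ centered in $P$ is at most $C(s/\rho)^{1/J}\tr(4P)$.
\end{lemma}
\begin{proof}
Starting from $P$, replace every ball of radius at least $2^Js$ by its cover from Lemma \ref{lem:step}, and repeat. The final balls $B'$ cover $P$ and have radii in $[s,2^Js)$. If $B'$ is reached after $n(B')$ steps, then $2^{-n(B')}\le2(s/\rho)^{1/J}$. By induction, $\sum2^{n(B')}\vol(4B')\le\vol(4P)$.

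Assign each $B$ to a final ball $B'$ that contains its center, so that $B\subset4B'$. The smallest eigenvalue is superadditive, and the balls $B$ have bounded overlap. Hence the balls assigned to $B'$ contribute at most $C\lambda(4B')\le C\vol(4B')$. Sum over $B'$ and use \eqref{eq:vol}.
\end{proof}

\begin{lemma}\label{lem:strip}
Let $\eta=(2\kappa C_\Omega)^{-1/2}$ and $u=Sf$. For all $t>0$,
\[\int_{\Omega\cap\{d_\Omega<t\}}\big(|\nabla u|^2+|u|^2/d_\Omega^2\big)\le Ct^{2\eta}\|f\|^2.\]
\end{lemma}
\begin{proof}
The weight $p=\max(d_\Omega,t)^{-\eta}$ satisfies $|\nabla p|\le\eta p/d_\Omega$ and $p\,d_\Omega\le1$. Put $Y=\Pi(u\otimes\nabla p)$. Testing \eqref{eq:pde} with $p^2u$ gives
\[
\int A\D(pu)\cdot\D(pu)=\int f\cdot p^2u+\int AY\cdot Y\le\|f\|\,\|pu/d_\Omega\|+\kappa\eta^2\|pu/d_\Omega\|^2 .
\]
By \eqref{eq:korn}, the last term can be absorbed, so $\|\nabla(pu)\|+\|pu/d_\Omega\|\le C\|f\|$. On $\{d_\Omega<t\}$ we have $p=t^{-\eta}$.
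\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Call $B=B(x,s)\in\B_s$ \emph{inner} if $B(x,4\sqrt s)\subset\Omega$.

\emph{Step 1: sources.}
Let $U=(Sf_0,\dots,Sf_N)$. Take the balls $P$ of radius $\sqrt s$ centered at a maximal $\sqrt s$-separated set of inner centers. They contain all inner centers, and the balls $4P\subset\Omega$ have bounded overlap. If $W$ is the harmonic replacement of $U$ in $4P$, then $\lambda_U\le2\lambda_W+2\tr_{U-W}$ on subsets of $4P$. Lemma \ref{lem:decay} and \eqref{eq:repl} give
\begin{equation}\label{eq:inner}
\sum_{B\text{ inner}}\lambda_U(B)\le Cs^{1/(2J)}\sum_i\|f_i\|^2 .
\end{equation}

\emph{Step 2: random sources.}
Let $g_0$ be one more independent copy of \eqref{eq:g}, and let $U=(Sg_0,h_1,\dots,h_N)$. If $a$ is a unit eigenvector for $\lambda(B)$, then
\[
e(B;Sg_0)^2\le\min\big(\tr(B),\lambda(B)/a_0^2\big)\le\tr(B)^{3/4}\lambda(B)^{1/4}|a_0|^{-1/2}
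\]
whenever $a_0\ne0$. Let $O$ be an independent Haar orthogonal matrix of size $N+1$. The tuple $OU$ has the same law as $U$. Its Gram matrix has the same eigenvalues, and its eigenvector $Oa$ is uniform on the sphere conditionally on $U$. Since $|a_0|^{-1/2}$ is integrable over the sphere, H\"older's inequality and \eqref{eq:inner} yield
\[
\mathbb E\sum_{B\text{ inner}}e(B;Sg_0)^2\le C\,\mathbb E\Big[\Big(\sum\tr(B)\Big)^{3/4}\Big(\sum\lambda(B)\Big)^{1/4}\Big]\le Cs^{1/(8J)} .
\]
For fixed $h$, the map $q_s(f)=\sum_{B\text{ inner}}e(B;Sf)^2$ is a continuous nonnegative quadratic form on $L^2(\mathbb T)$. The expectation of $q_s(g_0)$ over $g_0$ is its trace on $H^d(\mathbb T)$, which bounds its norm $\|q_s\|$ on that space. Thus the sum $\sum_ss^{-1/(16J)}\|q_s\|$ over dyadic $s$ has expectation at most $C$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
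q_s(f)\le C\delta^{-1}s^{1/(16J)}\|f\|_{H^d(\mathbb T)}^2\qquad\text{for all }s\text{ and }f .
\end{equation}
We work on this event, and let $C$ depend on $\delta$.

\emph{Step 3: the gate.}
We may assume $r\le1/4$. Take a dyadic $s\in[2r,4r)$, and assign each gate ball that meets $\Omega$ to a member of $\B_s$ containing it. Let $u=Sf$. The gate balls assigned to inner balls contribute at most $\Lambda q_s(f)$ to the sum in Lemma \ref{lem:glue}.

Every other gate ball satisfies $B_j\cap\Omega\subset\{d_\Omega<5\sqrt s\}$ and
\[e(B_j;u)^2\le C\int_{B_j\cap\Omega}\big(|\nabla u|^2+|u|^2/d_\Omega^2\big),\]
because $d_\Omega\le2r_j$ on $B_j\cap\Omega$ when $B_j\not\subset\Omega$. By \eqref{eq:event} and Lemma \ref{lem:strip},
\[
\err(f;G,h)\le Cr^\alpha\|f\|_{H^d(\mathbb T)},\qquad\alpha=\min\big(1/(32J),\eta/2\big).
\]
Note that $\alpha\sqrt\kappa$ is bounded below by a constant depending only on $\Omega$.

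Finally, split $f\in L^2$ at a frequency $R\ge1$. Since $\|\nabla Sf\|\le C\|f\|_{H^{-1}(\mathbb T)}$, we get $\err(f;G,h)\le C(r^\alpha R^d+R^{-1})\|f\|$. The choice $R=r^{-\alpha/(d+1)}$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}
We say that functions $v_1,\dots,v_n$ on a bounded open convex set $Q$ are \emph{related} if there are scalar polynomials $q_1,\dots,q_n$ of degree at most $2n$, not all zero, such that $\sum_kq_kv_k$ is a polynomial of degree at most $2n+1$ on $Q$. This property is preserved by translating and rescaling $x$, by multiplying the $v_k$ by nonzero constants, and by adding affine functions to them.

\begin{lemma}\label{lem:rel}
(i) Let $n>H$ and $v_k\in V(G^k,h)$ for $k\le n$. If $Q\subset\Omega$ meets none of the spheres $\partial B_j$ of these gates, then $v_1,\dots,v_n$ are related on $Q$.

(ii) If $w_1,\dots,w_n\in H^1(Q)$ are not related, then there is $c>0$ such that $\sum_k\|\nabla(w_k-v_k)\|_Q^2\ge c$ for all related $v_1,\dots,v_n$.
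\end{lemma}
\begin{proof}
(i) On $Q$, each $\psi_j$ is a polynomial of degree at most two. Let $p_k>0$ be the denominator of the gate $G^k$. Then $p_kv_k=P_k+\sum_iM_{ki}h_i$ with polynomials $P_k$ and $M_{ki}$ of degrees at most $3$ and $2$. The $n\times H$ matrix $M$ has rank less than $n$ over the field of rational functions. Cramer's rule gives a nonzero left null vector $\nu$ whose entries are polynomials of degree at most $2(n-1)$. Take $q_k=\nu_kp_k$.

(ii) Normalize $\sup_Q|q|=1$. By compactness of the set of such $q$, the $L^2(Q)$ distance from $\sum q_kw_k$ to the polynomials of degree at most $2n+1$ is at least some $c_0>0$. Let $q$ be the relation for $v$, and let $b_k$ be the mean of $w_k-v_k$. Then $\|\sum q_k(w_k-v_k-b_k)\|_Q\ge c_0$, and Poincar\'e's inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Let $A_0=a_0I$, where $a_0(y)=1+\frac{\kappa-1}d\sum_i\sin^2(\pi y_i)$. Define $A,\ell_k,\chi_k,f_k$ and $Q_0$ as in Section \ref{sec:hom}. The sources do not depend on $\varepsilon$.

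No nontrivial combination $\sum t_k\chi_k$ is constant. Otherwise the cell problem would give $M\nabla a_0=0$ for $M=\sum t_k\D\ell_k\neq0$, although the values of $\nabla a_0$ span $\R^d$.

It follows that $\chi_1,\dots,\chi_N$ are not related on $Y=(0,2N+2)^d$. Indeed, suppose $\sum q_k\chi_k=P$ there. For $y\in(0,1)^d$, the polynomial $z\mapsto\sum q_k(y+z)\chi_k(y)-P(y+z)$ has degree at most $2N+1$. By periodicity it vanishes on $\{0,\dots,2N+1\}^d$, so it is zero. Thus $\sum q_k(z)\chi_k(y)=P(z)$ for all $y$ and $z$, which forces $q=0$.

Consider the cubes $Q=\varepsilon(z+Y)\subset Q_0$ with $z\in(2N+2)\mathbb Z^d$. Their number is of order $\varepsilon^{-d}$, and each of the at most $Nm$ spheres of the gates meets $O(\varepsilon^{1-d})$ of them. If $\varepsilon$ is small in terms of $m$, then at least half of the cubes meet no sphere. On each of these, Lemma \ref{lem:rel} and rescaling give
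\[
\sum_k\big\|\nabla\big(\ell_k+\varepsilon\chi_k(\cdot/\varepsilon)-v_k\big)\big\|_Q^2\ge c\,\varepsilon^d\qquad\text{for all }v_k\in V(G^k,h).
\]
Sum over the cubes, and take $\varepsilon$ so small that the error in \eqref{eq:corr} can be absorbed.
\end{proof}

\subsection{Proof of Theorem \ref{thm:3}}
We identify $\R^2$ with $\mathbb C$. An $A$-harmonic function $w$ on a disc, or on the plane, has a stream function $w^*$ whose gradient is $A\nabla w$ rotated by $\pi/2$. The map $F_w=w+iw^*$ depends linearly on $w$, up to constants. It satisfies $|\nabla F_w|^2\le(1+\kappa)\det\nabla F_w$, so it is $K$-quasiregular with $K=1+\kappa$. We use the seminorm $[w]_B=\diam F_w(B)$ and the following facts, for which see \cite{aim}.
\begin{enumerate}
\item[(Q1)] A nonconstant $K$-quasiregular map on a disc $B$ has the form $g\circ\Psi$. Here $g$ is holomorphic on the unit disc, and $\Psi$ is a $K$-quasiconformal homeomorphism of $\mathbb C$ that maps $B$ onto the unit disc and the center to $0$. In particular, the argument principle holds for quasiregular maps.
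\item[(Q2)] A $K$-quasiconformal homeomorphism $\Psi$ of $\mathbb C$, and likewise its inverse, satisfies
\[|\Psi(x)-\Psi(y)|\le C_K\max(t^K,t^{1/K})\,|\Psi(x)-\Psi(z)|,\qquad t=|x-y|/|x-z|.\]
\item[(Q3)] There is $\theta\in(0,1]$, depending only on $K$, such that every injective $K$-quasiregular map $F$ on $B(x,2r)$ satisfies $|F(x)-F(x+r/2)|\ge\theta\diam F(B(x,r))$.
\item[(Q4)] If $w$ is $A$-harmonic in $2B$, then $[w]_B\le C\|\nabla w\|_{2B}$ and $\|\nabla w\|_B\le C[w]_{2B}$.
\end{enumerate}
For $a\in\R^2\setminus\{0\}$, the map $F_{a\cdot h}$ is holomorphic near infinity, and its derivative differs from $a_1-ia_2$ by an $L^2$ function. Hence it equals $(a_1-ia_2)z+O(1)$. By the argument principle it takes each value exactly once, so it is a $K$-quasiconformal homeomorphism of $\mathbb C$.

\begin{lemma}\label{lem:count}
Let $P$ be the unit disc, let $r\le1/2$, and let $X\subset P$ be $r$-separated. Let $F$ be bounded, nonconstant and $K$-quasiregular on $4P$, and put $L=1+\log(\diam F(4P)/\diam F(P))$. Then $F$ fails to be injective on $B(x,2r)$ for at most $CL^{2K+1}$ points $x\in X$.
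\end{lemma}
\begin{proof}
Normalize $\diam F(P)=1$, and write $F=g\circ\Psi$ on $4P$ as in (Q1). By (Q2), $\Psi(2P)\subset t_0P$ for some $t_0<1$ depending only on $K$. Fix $t_0<t_1<t_2<t_3<1$. Then $|g'|\le Ce^L$ on $t_3P$, and $|g'|\ge1/4$ at some point of $t_0P$. By Jensen's formula, $g'$ has at most $CL$ zeros $z_k$ in $t_2P$, counted with multiplicity.

The function $\log|g'(z)/\prod_k(z-z_k)|$ is harmonic on $t_2P$. It is at most $CL$ by the maximum principle on $t_3P$, and it is at least $-CL$ at a point of $t_0P$. Harnack's inequality bounds its gradient by $CL$ on $t_1P$. Thus
\[
|g''/g'|\le CL+\sum_k|z-z_k|^{-1}\qquad\text{on }t_1P .
\]
Let $l_x=\diam\Psi(B(x,2r))$. Suppose that $l_x\le cL^{-1}\min(1,\min_k|\Psi(x)-z_k|)$, with $c$ small. Then the disc of radius $l_x$ about $\Psi(x)$ lies in $t_1P$, and $|g''/g'|\le1/l_x$ on it. So $g'/g'(\Psi(x))$ has positive real part there, and $g$ is injective on this disc. Hence $F$ is injective on $B(x,2r)$.

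Two cases remain. The first is $l_x>c/L$. The sets $\Psi(B(x,r/2))\subset P$ are disjoint and, by (Q2), contain discs of radius $cl_x$. So this case occurs at most $CL^2$ times. The second is $|\Psi(x)-z_k|\le CLl_x$ for some $k$. By (Q2), $|x-\Psi^{-1}(z_k)|\le CL^Kr$, which leaves at most $CL^{2K}$ points for each $k$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $P$ be a disc of radius $\rho\ge s$ with $8P\subset\Omega$, and let $w$ be $A$-harmonic in $8P$. Then
\[
\sum_{B\in\B_s,\ B\subset P}e(B;w)\le C\|\nabla w\|_{8P} .
\]
\end{lemma}
\begin{proof}
If $s>\rho/4$, the sum has boundedly many terms. Otherwise, rescale $P$ to the unit disc and let $r\le1/2$ be twice the rescaled radius of the balls. Splitting the centers into boundedly many classes, we may assume that they form an $r$-separated set $X$. By (Q4), it suffices to show that $[w]_{4P}\le1$ implies
\begin{equation}\label{eq:goal}
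\sum_{x\in X}\inf_a\,[w-a\cdot h]_{B(x,r)}\le C .
\end{equation}
The map $a\mapsto[a\cdot h]_P$ is a norm on $\R^2$. After an invertible linear change of $h$, we may assume $|a|\le[a\cdot h]_P\le2|a|$. Then $[a\cdot h]_{4P}\le C|a|$ by (Q2). Put $o_x=\max_{|a|=1}[a\cdot h]_{B(x,r)}$. By (Q4),
\begin{equation}\label{eq:ox}
\sum_xo_x^2\le C\|\nabla h\|_{2P}^2\le C .
\end{equation}
Let $n(a)$ be the number of $x\in X$ for which $F_{w-a\cdot h}$ is not injective on $B(x,2r)$.

\emph{Upper bound on $n$.}
For $y\in2P$ and $|z|=3$, (Q2) gives $|F_{a\cdot h}(z)-F_{a\cdot h}(y)|\ge c|a|$, while $|F_w(z)-F_w(y)|\le1$. If $c|a|>1$, then $F_{w-a\cdot h}-F_{w-a\cdot h}(y)$ has winding number one on $|z|=3$. So $F_{w-a\cdot h}$ is injective on $2P$, and $n(a)=0$.

For the other slopes, let $a_*$ minimize $[w-a\cdot h]_P$. The triangle inequality gives $[w-a\cdot h]_P\ge|a-a_*|/2$, while $[w-a\cdot h]_{4P}\le C$. By Lemma \ref{lem:count},
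\[n(a)\le C\big(1+\log^+|a-a_*|^{-1}\big)^{2K+1}\qquad\text{for }a\ne a_*.\]
Hence $n$ is dominated by a function whose integral over $\R^2$ is at most $C$.

\emph{Lower bound on $n$.}
The real-linear map $a\mapsto F_{a\cdot h}(x)-F_{a\cdot h}(x+r/2)$ is injective, hence onto $\mathbb C$. So there is $a_x$ such that $F_{w-a_x\cdot h}$ has equal values at $x$ and $x+r/2$. Put $\epsilon_x=[w-a_x\cdot h]_{B(x,r)}$. If $|a-a_x|<\theta\epsilon_x/(2o_x)$, then $F=F_{w-a\cdot h}$ satisfies
\[
|F(x)-F(x+r/2)|<\theta\epsilon_x/2,\qquad\diam F(B(x,r))>\epsilon_x/2 .
\]
By (Q3), $F$ is not injective on $B(x,2r)$. Thus $n$ is at least the sum of the indicator functions of these discs of slopes.

Integrating over $a$ gives $\sum_x(\epsilon_x/o_x)^2\le C$. By \eqref{eq:ox} and the Cauchy--Schwarz inequality, $\sum_x\epsilon_x\le C$, which proves \eqref{eq:goal}.
\end{proof}

At the boundary we use standard facts about scalar equations with measurable coefficients \cite[Chapter 8]{gt}. These are the maximum principle, the Harnack and Caccioppoli inequalities, the $L^\infty$ bound for bounded sources, and the estimate $\|Sf\|_{C^\gamma(\R^2)}\le C\|f\|$, where $\gamma\in(0,1)$ depends on $\Omega$ and $\kappa$.

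\begin{lemma}\label{lem:bdry}
For $u=Sf$ and dyadic $s\le1$,
\[
\sum_{B\in\B_s,\ 17B\not\subset\Omega}\big(\|\nabla u\|_{17B}+s^{-1}\|u\|_{17B}\big)\le C\|f\| .
\]
\end{lemma}
\begin{proof}
By linearity we may assume $f\ge0$, so that $u\ge0$. For $0\le\varphi\in C_c^\infty(\R^2)$, test \eqref{eq:pde} with $\varphi\min(u/t,1)$ and let $t\to0$. This gives $\int A\nabla u\cdot\nabla\varphi\le\int f\varphi$. So $\mu=f+\dv(A\nabla u)$ is a nonnegative measure on $\R^2$, and its mass is $\int f$.

For each $B$ in the sum, let $P$ be a disc of radius $68s$ centered at a point of $17B\cap\partial\Omega$. Then $17B\subset\frac12P$. On $2P$, let $w\ge0$ be $A$-harmonic with the boundary values of $u$. Let $z,T\in H^1_0(2P)$ solve the equation with the sources $f$ and $1$. Then $z\ge0$, $\|z\|\le Cs^2\|f\|_{2P}$ and $0\le T\le Cs^2$.

The function $y=w+z-u\in H^1_0(2P)$ solves $-\dv(A\nabla y)=\mu$. Hence $y\ge0$, and testing with $T$ gives $\int y\le Cs^2\mu(2P)$. On $P\setminus\Omega$ we have $y\ge w$, and this set has area at least $cs^2$ because $\Omega$ is Lipschitz. Harnack's inequality gives $\sup_Pw\le C\mu(2P)$. Since $0\le u\le w+z$, Caccioppoli's inequality yields
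\[
\|\nabla u\|_{P/2}+s^{-1}\|u\|_P\le C\mu(2P)+Cs\|f\|_{2P} .
\]
The discs $2P$ have bounded overlap, and there are $O(s^{-2})$ of them. Summation and the Cauchy--Schwarz inequality finish the proof.
\end{proof}

Call $B\in\B_s$ \emph{deep} if $8B\subset\Omega$. Let $e^*(B;u)=e(B;u)$ if $B$ is deep, and $e^*(B;u)=\|\nabla u\|_B+s^{-1}\|u\|_B$ otherwise.

\begin{lemma}\label{lem:sum}
For $u=Sf$ and dyadic $s\le1$,
\[
\max_{B\in\B_s}e^*(B;u)\le Cs^\gamma\|f\|,\qquad\sum_{B\in\B_s}e^*(B;u)\le C\log(2/s)\,\|f\| .
\]
\end{lemma}
\begin{proof}
The first bound follows from the H\"older estimate and Caccioppoli's inequality on $2B$. We apply the latter to $u$ minus its value at the center if $B$ is deep. Otherwise we apply it to $u$, which vanishes somewhere in $8B$.

In the second bound, Lemma \ref{lem:bdry} handles the balls that are not deep. For $P\in\B_\rho$ with $\rho<1$, choose a parent $P^+\in\B_{2\rho}$ containing $P$. Then $8P\subset8P^+\subset17P$. No ball of radius $1$ is deep. For a deep $P$, let $w_P$ be the harmonic replacement of $u$ in $8P$. Put $y_P=w_P-w_{P^+}$ if $P^+$ is deep, and $y_P=w_P$ otherwise. In both cases $y_P$ is $A$-harmonic in $8P$.

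In the first case, $\|\nabla y_P\|_{8P}\le C\rho\|f\|_{8P^+}$ by \eqref{eq:repl}. In the second, $17P\not\subset\Omega$ and $\|\nabla y_P\|_{8P}\le C\|\nabla u\|_{8P}$. The Cauchy--Schwarz inequality and Lemma \ref{lem:bdry} give, for every $\rho$,
\begin{equation}\label{eq:level}
\sum_{P\in\B_\rho\text{ deep}}\|\nabla y_P\|_{8P}\le C\|f\| .
\end{equation}
On a deep $B\in\B_s$ we have $u=(u-w_B)+\sum_Py_P$, where $P$ runs over $B$ and its deep ancestors. By \eqref{eq:repl}, the terms $u-w_B$ contribute at most $C\|f\|$ in total. By Lemma \ref{lem:key} and \eqref{eq:level}, each dyadic level $\rho\ge s$ contributes at most $C\|f\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Put $e^*(B)=\sum_ie^*(B;Sf_i)$. This dominates $e^*(B;Sf)$ for every $f$ in the theorem. For $\tau\in(0,1/2)$, let $\mathcal Z$ be the set of all balls $B=B(x_B,s_B)\in\bigcup_s\B_s$ with $e^*(B)>\tau$. By Lemma \ref{lem:sum}, these balls have $s_B\ge c\tau^{1/\gamma}$, and $|\mathcal Z|\le C\tau^{-1}\log^2(1/\tau)$. Define
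\[
R(x)=\tfrac1{10}\min\Big(1,\ \min_{B\in\mathcal Z}\big(s_B+|x-x_B|\big)\Big).
\]
This function is $\frac1{10}$-Lipschitz and bounded away from zero.

Choose a maximal set of points $x_j\in\Omega$ for which the balls $B(x_j,R(x_j)/8)$ are disjoint, and let $B_j=B(x_j,R(x_j))$. By maximality and the Lipschitz bound, the balls $\frac12B_j$ cover $\Omega$. Intersecting $B_j$ have radii within a factor $11/9$, so comparing areas bounds their overlap by an absolute constant. The gate is therefore $\Lambda_0$-regular. Its number of experts is at most
\[
C\int_{B(0,2)}R^{-2}\le C\Big(1+\sum_{B\in\mathcal Z}\log(2/s_B)\Big)\le C_1\tau^{-1}\log^3(1/\tau).
\]
For each $j$, take a dyadic $s\in[2R(x_j),4R(x_j))$ and a ball $B\in\B_s$ containing $B_j$. Then $B\notin\mathcal Z$, since otherwise $R(x_j)\le2s/10<R(x_j)$. Hence $e(B_j;Sf)\le4e^*(B)\le4\tau$.

For large $m$, take $\tau=C_1m^{-1}\log^3m$. The gate then has at most $m$ experts, and Lemma \ref{lem:glue} gives $\err(f;G,h)\le C\sqrt m\,\tau$. For bounded $m$, a single ball and the zero output suffice.
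\end{proof}

\subsection{Proof of Theorem \ref{thm:4}}
\begin{proof}
Here constants may also depend on $H$. For a point $x_0\in\Omega$, write $x-x_0=(x',x'')\in\R^2\times\R^{d-2}$, and let $(\varrho,\vartheta)$ be polar coordinates for $x'$. Let $A$ have the eigenvalue $\kappa$ in the direction $(x',0)$ and the eigenvalue $1$ in the orthogonal directions. The functions
\[
w_k=\varrho^{k/\sqrt\kappa}\cos k\vartheta,\qquad k=1,\dots,n,
\]
belong to $H^1_{\rm loc}$ and are $A$-harmonic away from the axis $x'=0$. Their absolute flux through the cylinder $\varrho=t$ tends to zero locally as $t\to0$, so they are $A$-harmonic everywhere.

Let $u_k=\zeta_1(\varrho)\zeta_2(x'')w_k\in H^1_0(\Omega)$, with smooth cutoffs equal to $1$ near the origin. Then $f_k=-\dv(A\nabla u_k)$ is bounded. Dividing the sources by a constant, to achieve $\|f_k\|\le1$, only changes $c$.

The $w_k$ are homogeneous of distinct degrees in $(0,1)$. In an identity $\sum q_kw_k=P$, the homogeneous parts of different terms have degrees that differ modulo one, so every term vanishes. Thus the $w_k$ are not related on the unit ball about $x_0$.

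Let $Q$ be a ball of radius $r\le1$, centered on the axis, on which the cutoffs equal $1$. Suppose that $Q$ meets no sphere of the gates. By Lemma \ref{lem:rel}, homogeneity and invariance along the axis,
\begin{equation}\label{eq:sing}
\sum_k\|\nabla(u_k-v_k)\|_Q^2\ge c\,r^{2n/\sqrt\kappa+d-2}\qquad\text{for all }v_k\in V(G^k,h).
\end{equation}

(a) Fix a disc whose closure lies in $\Omega$, and cutoffs that work for every $x_0$ in this disc. The points within distance $r$ of the $m$ circles of $G$ have total area at most $Cmr$. For $r=c/m$ with $c$ small, we can therefore choose $x_0$ in the disc such that $B(x_0,r)$ meets no circle. Apply \eqref{eq:sing} with $G^k=G$.

(b) Fix $x_0$ and a small $(d-2)$-dimensional ball $\Sigma$ about $x_0$ in the axis. The points of the axis within distance $r$ of a sphere of radius at most $2d$ lie in an annulus of width $C\sqrt r$. So for $r=c/m^2$ with $c$ small, the ball $B(x,r)$ meets none of the at most $nm$ spheres for at least half of the points $x\in\Sigma$, in measure. Integrate \eqref{eq:sing} over these $x$. Each point of $\Omega$ lies in $B(x,r)$ for a set of $x\in\Sigma$ of measure at most $Cr^{d-2}$. Hence $\sum_k\|\nabla(u_k-v_k)\|^2\ge c\,r^{2n/\sqrt\kappa}$, which is the claim.
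\end{proof}

\end{document}
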